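# REUSING LABELS TO AUDIT BEST-OF-N TAKES log N GENERATIONS EACH: SHARP POOLING BOUNDS AND THE PRICE OF RANKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labels that have already been paid for are not free to reuse in a Best-of-N audit, because each labeled answer must first be ranked against other answers to its own task. We determine what this ranking costs. Without new generations, the pooled law of scores and utilities confines Best-of-N utility to an interval that we compute exactly. A perfectly calibrated verifier with uniform scores is compatible with every accuracy strictly between $1/(N+1)$ and $1-2^{-N}$. With adaptive generation, $(1+o(1))\log N$ new candidates per label are necessary and sufficient to match the minimax error of an auditor who is given the ranks, including its leading constant. With $r$ batches, the price is of order $r(N^{1/r}-1)$. More generally, we find the minimax rate jointly in the number of old labels, the budget, the price of a new label, and the number of batches, with or without smoothness. Even an unlimited supply of old labels improves the rate only when one new label costs much more than $N\log N$ generations.

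## 1 INTRODUCTION

Best-of-N returns the highest-scoring of $N$ sampled answers. Its true utility can fall and later recover as $N$ grows, so a proposed breadth has to be evaluated against labels (Anonymous, 2027). An evaluator often owns an *archive* of labeled answers, sampled from the generator without regard to score. What is that archive worth? It is worth less than its size suggests, and the discount is exactly logarithmic.

We study the expected utility of the winner,

$$J_N=\int_0^1p_N(x)\psi(x)\,dx,\qquad p_N(x)=Nx^{N-1}, \tag{1}$$

where $\psi(x)$ is the mean utility at within-task score rank $x$. Anonymous (2027) shows that $m$ passive labels with known ranks give squared error of order $1\wedge N/m$. An archive, however, stores raw scores. To handle different tasks, that work generates $N-1$ reference answers for each label. Its cost analysis excludes rank acquisition, and it leaves smooth auditing with unknown task score distributions open.

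There is a simple saving, familiar from sequential Monte Carlo tests (Besag and Clifford, 1991): discard a labeled answer once a reference beats it. The answer leads a pool of size $v$ with probability $1/v$, so the mean cost is $\sum_{v<N}1/v$. At $N=1024$ this is about 7.5 references instead of 1023. Our main result is that the logarithm cannot be removed, nor its coefficient lowered. This holds even for an auditor who uses score magnitudes, reads the labels before choosing what to rank, and adapts across tasks.

**Contributions.**

1. **Sharp pooling bounds.** We find the exact range of $J_N$ compatible with a given pooled calibration profile (Theorem 3.1).
2. **Minimax rates with ranking costs.** We determine the risk of adaptive audits up to universal constants. A Hölder version settles smooth auditing with unknown task distributions (Theorems 4.1 and 6.1).
3. **The exact value of an archive.** We prove a sharp threshold at $\log N$ generations per label, and find the leading constant when old labels are combined with new ones (Theorem 5.1).

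These results complement recent audits that start without labels (Sarkar and Baichoo, 2026) or start with ranked pools (Liu et al., 2026). Here the labels come first and the ranks must be bought.

## 2 MODEL AND AUDIT COSTS

We use the population model of Anonymous (2027). Given a task $Z$, candidates $(S,U)$ are i.i.d., with utility $U\in[0,1]$ and a continuous score CDF $F_Z$. The rank $X=F_Z(S)$ is uniform, and $\psi(x)=\mathbb E[U\mid X=x]$. The largest of $N$ ranks has density $p_N$, which gives (1). Neither the task law nor the conditional laws are known.

An *audit* receives $m\ge0$ i.i.d. *records* $(Z_j,S_j,U_j)$ and a budget $C\ge0$. It has two operations:

- At cost 1, generate a candidate and observe its score, either on a task already held or on a newly drawn task.
- At cost $\lambda\in[0,\infty]$, observe the utility of a generated candidate. The value $\lambda=\infty$ forbids new labels.

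Candidates generated on a record's task are its *references*. Generation takes place in at most $r\in\{1,2,\dots,\infty\}$ batches. All choices may be randomized and may depend on everything observed earlier. The budget and batch limits must hold on every run.

Let $\mathcal R_N$ be the minimax mean squared error for $J_N$ over all such audits and all laws. Define

$$\Lambda_r(n)=r(n^{1/r}-1),\qquad\Lambda_\infty(n)=\log n .$$

This function is increasing and concave in $n$, vanishes at $n=1$, and is nonincreasing in $r$. For $n\ge2$, put

$$\mathcal E(n)=\frac{C}{\lambda+n}+\frac1n\min\Big\{m,\frac{C}{\Lambda_r(n)}\Big\}. \tag{2}$$

This counts, up to constants, the labeled $n$-way winners that the audit can afford. The first term counts new winners and the second counts those found in the archive.

We write $a\wedge b=\min\{a,b\}$ and $1/0=\infty$. Integrals without limits are over $[0,1]$.

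## 3 SHARP BOUNDS FROM POOLED SCORES

We first ask what is known if nothing is ranked. Let $F$ be the marginal score CDF, $\widetilde X=F(S)$ the pooled rank, and $\phi(y)=\mathbb E[U\mid\widetilde X=y]$ the pooled profile. Let $\phi^\uparrow$ and $\phi^\downarrow$ be its nondecreasing and nonincreasing regressions. These are the slopes of the greatest convex minorant and the least concave majorant of $y\mapsto\int_0^y\phi$.

**Theorem 3.1** (Exact range under pooling). *For every $N\ge2$,*

$$\int(\phi^\uparrow)^N\;\le\;J_N\;\le\;1-\int(1-\phi^\downarrow)^N. \tag{3}$$

*For every continuous $F$ and measurable $\phi:[0,1]\to[0,1]$, the two sides are the infimum and supremum over laws with this $F$ and $\phi$. Every value strictly between them occurs, even with binary utility.*

If the verifier is calibrated, so that $\mathbb E[U\mid S]=S$, then $\phi^\uparrow=\phi$ and $\phi^\downarrow\equiv\mathbb ES$. The sharp bounds become

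$$\mathbb E[S^N]\le J_N\le1-(1-\mathbb ES)^N .$$

**Construction and mechanism.** For the lower endpoint, divide the population into tasks on which every wrong answer outscores every correct one. Best-of-N then succeeds only if all its candidates are correct. The regression $\phi^\uparrow$ describes how evenly the correct answers can be spread over such tasks. For a calibrated verifier the interval expands to $[0,1]$ as $N$ grows, so within-task comparisons are indispensable.

## 4 MINIMAX RATES WITH RANKING COSTS

**Theorem 4.1** (Joint minimax rate). *With universal constants, for all $N\ge2$ and all $m,C,\lambda,r$,*

$$\mathcal R_N\asymp1\wedge\frac1{\mathcal E(N)}. \tag{4}$$

Thus an old label takes order $N$ generations to use in one batch, order $\sqrt N$ in two, and order $\log N$ in $\log N$ or more. If $\lambda\le N\Lambda_r(N)$, no archive improves on labeling new winners by more than a constant factor.

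The hard laws are simple. All tasks share one profile and one known score shape, and differ only by an additive score offset. Such offsets are left undetermined by Bradley–Terry training (Rafailov et al., 2023).

**Why the logarithm is necessary.** Perturb $\psi$ on the top $1/N$ of the ranks, keeping its mean fixed. A record that leads a pool of size $v\le N$ lies in this region with probability about $v/N$. Its label then carries information of order $(v/N)^2$. Only a fraction $1/v$ of records get that far, so a mean cost of $\log v$ buys information of order $v/N^2$. The best ratio is at $v\asymp N$. Lemma B.1 proves this accounting for arbitrary audits.

Anonymous (2027) tests for recovery by comparing $J_H$ with $J_2$. The same price applies to that comparison.

**Corollary 4.2** (Testing from old labels). *Let $H\ge64$ and $\lambda=\infty$. Up to universal constants, $H$ records and $H\Lambda_r(H)$ generations are necessary and sufficient to distinguish $J_H-J_2\ge0.15$ from $J_H-J_2\le-0.15$ with error at most $1/4$ under every law.*

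The effect persists when each task has several labels.

**Proposition 4.3** (Grouped archives). *Suppose the $m$ labels come from $m/b$ independent tasks with $b$ labeled candidates each. Let $\lambda=\infty$, and let $N/b\ge2$ be an integer. With universal constants,*

$$1\wedge\Big(\frac{mb}{N^2}+\frac{C}{N\Lambda_r(N/b)}\Big)^{-1}\;\lesssim\;\mathcal R_N\;\lesssim\;\frac Nm+\frac{N\Lambda_r(N/b)}C .$$

*In particular, when $N/b\to\infty$ and $m/N\to\infty$, risk $O(N/m)$ is attainable if and only if $C\gtrsim m\Lambda_r(N/b)$.*

## 5 EXACT CONSTANTS AND THE VALUE OF AN ARCHIVE

For $\kappa\ge0$ and $0<\mu\le1$, define

$$\Phi(\kappa,\mu)=\sup_{T\ge0}\frac{(1-e^{-T}/2)^2}{1+\mu\,\big(\kappa(T+\frac12)-1\big)_+}. \tag{5}$$

**Theorem 5.1** (Sharp threshold and exact value). *Let $r=\infty$ and $N\to\infty$, with $m,C,\lambda$ depending on $N$.*

*(a) If $\lambda=\infty$ and $\min\{m,C/\log N\}/N\to\infty$, then*

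$$\mathcal R_N\sim\frac N8\max\Big\{\frac1m,\frac{\log N}C\Big\}. \tag{6}$$

*If the ranks of the records are supplied, the minimax risk is asymptotic to $N/(8m)$.*

*(b) Suppose $\lambda/N\to\infty$ and $C/\lambda\to\infty$. If $\lambda/(N\log N)\to\kappa\in[0,\infty)$ and $1\wedge(m\log N/C)\to\mu>0$, then*

$$\mathcal R_N\sim\frac{\lambda}{4C}\,\Phi(\kappa,\mu). \tag{7}$$

By (a), a budget of $c\log N$ generations per label multiplies the known-rank risk by $\max\{1,1/c\}$ in the limit.

In (b), $\lambda/(4C)$ is the asymptotic risk of ignoring the archive and labeling new winners. Hence $\Phi$ is the fraction of that risk which remains after optimal reuse. For an abundant archive, $\Phi(0,1)=1$ and

$$\Phi(\kappa,1)=\begin{cases}\big(1-\frac12e^{1/2-1/\kappa}\big)^2,&0<\kappa\le2,\\[2pt]1/(2\kappa),&\kappa\ge2.\end{cases} \tag{8}$$

**Audit implications.** At $\kappa=1/4$, unlimited old labels reduce the risk by only 3%. At $\kappa=1/2$, using only old labels ties with using only new ones, and the best mixture improves on both by 21%. From $\kappa=2$ onward, new labels give no first-order benefit.

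**The optimal design.** In the coordinate $z=-N\log x$, the winner has density $e^{-z}$, while ranked records arrive with nearly constant density. The optimal audit adds new labels only at the highest ranks, in proportion to $(e^{-z}-e^{-T})_+$.

## 6 SMOOTH PROFILES WITHOUT KNOWN RANKS

Fix $s,L>0$ and put $j=\lceil s\rceil-1$. Let $\mathcal R_N^{s,L}$ be the minimax risk when $\psi,\psi',\dots,\psi^{(j)}$ are bounded by $L$ and $|\psi^{(j)}(x)-\psi^{(j)}(y)|\le L|x-y|^{s-j}$. The task CDFs remain arbitrary continuous CDFs.

**Theorem 6.1** (Smooth auditing from raw scores). *For all $N\ge2$ and all $m,C,\lambda,r$,*

$$\mathcal R_N^{s,L}\asymp_{s,L}\max_{n\in\{2,\dots,N\}}\Big\{n^{-2s}\wedge\frac1{\mathcal E(n)}\Big\}. \tag{9}$$

For example, take $\lambda=r=\infty$, $m\ge1$ and $C\ge2$. Balancing the terms in (9) gives

$$\mathcal R_N^{s,L}\asymp_{s,L}\Big(\frac Nm\wedge m^{-\frac{2s}{2s+1}}\Big)+\Big(\frac{N\log N}C\wedge\Big(\frac{\log C}C\Big)^{\frac{2s}{2s+1}}\Big).$$

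The first term is the known-rank rate of Anonymous (2027, Theorem 6.5). The second is the cost of not knowing the ranks. With a single batch, the second term becomes $(N^2/C)\wedge C^{-s/(s+1)}$, so adaptivity changes the exponent.

**Why ranks need not be estimated.** For a smooth profile, $J_N$ is within $O(n^{-s})$ of a bounded linear combination of $J_n,J_{2n},\dots,J_{\lceil s\rceil n}$, provided $\lceil s\rceil n\le N$. Each of these can be audited by Theorem 4.1.

## 7 RELATED WORK

**Classical ingredients.** Stopping after a fixed number of exceedances is due to Besag and Clifford (1991). Related rules appear in bandits with infinitely many arms (Berry et al., 1997), and geometric grids are standard in batched bandits (Perchet et al., 2016). We claim no novelty for these devices. Theorem 3.1 uses positive quadrant dependence (Lehmann, 1966) and the convex-hull description of isotonic regression (see Fawcett and Niculescu-Mizil, 2007). The estimator in Theorem 6.1 is a form of Richardson extrapolation.

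**Adaptive lower bounds.** Lee and Valiant (2021) reduce adaptive algorithms on many coins to algorithms on one coin, in order to estimate the fraction of positive coins under a gap assumption. Lemma B.1 follows the same principle. It uses orthogonality of likelihood scores, which preserves the leading constant, and it has no gap assumption. Zhang et al. (2019) bound the resampling needed to reproduce multiple-testing decisions, up to logarithmic factors. In our problem the logarithmic factor is the quantity to be determined.

**Best-of-N evaluation.** The closest work is Anonymous (2027). Its Proposition A.3 gives one example in which pooling misleads, and Theorem 3.1 gives the full range. Its Theorem H.1 uses $N-1$ references per label. Its Proposition H.2 needs only $O(1)$ per label when all tasks share one score law, and we borrow the subset-averaged weight used there. Dorner et al. (2026) express accuracy on a single task through that task's ROC curve.

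Schweisthal et al. (2026) give a doubly robust estimator that reuses one passive label per task across breadths. Liu et al. (2026) optimize which member of an already ranked pool to label. Sarkar and Baichoo (2026) charge for both generations and labels, and obtain generation cost of order $N/\varepsilon^2$ for accuracy $\varepsilon$ on fresh tasks. The case $m=0$ of (4) agrees with that rate. They also find that unknown ranks cost a factor $4/e$ in squared error on a single task, when generation is the bottleneck. For inherited labels spread across tasks, we show that the cost of unknown ranks grows with $N$.

## 8 LIMITATIONS AND SCOPE

The bounds are worst-case and concern one prescribed breadth. Candidates are conditionally i.i.d. and are observed only through scores and labels. The hard score law has a sharp upper endpoint. Ranking may be cheaper under a regular parametric model, or when task features predict the score distribution. Theorem 5.1 is asymptotic and its convergence may be slow, whereas the other bounds are nonasymptotic. For grouped archives we determine the budget needed for the known-rank rate, but not the risk at every budget. Adaptation to unknown smoothness is not addressed.

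## 9 CONCLUSION

Pooled calibration says almost nothing about Best-of-N at large breadth, so old labels must be ranked within their tasks. Ranking costs $\log N$ generations per label, and about $N$ ranked labels do the work of one labeled winner. An evaluator deciding whether to reuse an archive should therefore compare the price of one new label with $N\log N$ generations.

## A PROOF OF THE POOLING BOUNDS

**The inequalities in Theorem 3.1.** Fix $x,y\in[0,1]$ and put $\pi_Z=\mathbb P(\widetilde X\le y\mid Z)$. Given $Z$, the event $\{\widetilde X>y\}$ is an upper set of scores, so it equals $\{X>\pi_Z\}$ almost surely. Hence

$$\mathbb P(\widetilde X>y,\ X\le x)=\mathbb E(x-\pi_Z)_+\le x\,\mathbb E(1-\pi_Z)=x(1-y).$$

Take expectations in $U\mathbf 1\{X>x\}\ge U\mathbf 1\{\widetilde X>y\}-\mathbf 1\{\widetilde X>y,X\le x\}$ and maximize over $y$:

$$\int_x^1\psi\;\ge\;\max_y\int_y^1(\phi-x)=\int(\phi^\uparrow-x)_+ . \tag{10}$$

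The equality holds because $\min_y\{\int_0^y\phi-xy\}$ is unchanged when the primitive is replaced by its convex minorant.

Integrate (10) against $N(N-1)x^{N-2}dx$. The left side becomes $J_N$. The right side becomes $\int(\phi^\uparrow)^N$, since $N(N-1)\int_0^px^{N-2}(p-x)\,dx=p^N$. Replacing $U$ by $1-U$ gives the upper bound.

**Sharpness.** We construct $(Z,\widetilde X,U)$ and then set $S=F^{-1}(\widetilde X)$, which preserves order.

First let $\phi$ be a step function with values in $(0,1)$. The convex minorant has finitely many linear pieces and touches the primitive at their endpoints. Consider a piece $[y_0,y_1]$ with slope $p$. On it, $\int_{y_0}^y\phi\ge p(y-y_0)$, with equality at $y_1$. Let $Q_1$ and $Q_0$ be the quantile functions of the densities proportional to $\phi$ and $1-\phi$ on this piece. The inequality gives $Q_1\le Q_0$.

Split $[0,1]$ into $k$ equal cells, and create $k$ tasks of probability $(y_1-y_0)/k$ each. Draw a candidate for task $i$ as follows:

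- With probability $p$, set $U=1$ and $\widetilde X=Q_1(\xi)$, with $\xi$ uniform on cell $i$.
- Otherwise, set $U=0$ and $\widetilde X=Q_0(\xi)$, with $\xi$ uniform on cell $i+1$ modulo $k$.

The conditional score laws are continuous, and the pooled law is the required one. For $i<k$, every wrong candidate outranks every correct one, so the task has utility $p^N$. Summing over pieces gives $J_N\le\int(\phi^\uparrow)^N+1/k$.

For general $\phi$, apply this to a step function $\phi_0$ as above with $\|\phi-\phi_0\|_1\le\varepsilon$. Given $\widetilde X$, change label 1 to 0 with probability $(\phi_0-\phi)_+/\phi_0$, and label 0 to 1 with probability $(\phi-\phi_0)_+/(1-\phi_0)$. The pooled profile is now $\phi$. Each label changes with probability at most $\varepsilon$, so $J_N$ changes by at most $N\varepsilon$. By the equality in (10), the lower bounds for $\phi$ and $\phi_0$ also differ by at most $N\varepsilon$.

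This identifies the infimum, and complementing the labels identifies the supremum. Mixing two task populations with the same pooled law gives every intermediate value. □

## B AN INFORMATION BOUND FOR ADAPTIVE AUDITS

**The hard family.** Fix $n\ge2$, $K\ge1$, and a measurable $g:[0,1]\to[0,1]$ with $g(x)\le Kx^n$. For $|t|\le\tau\le1/2$, put

$$\bar g=\int g,\qquad h=g-\bar g,\qquad a=\int g^2,\qquad\psi_t=\frac{1+th}2,\qquad d=\int p_Nh .$$

Then $|h|\le1$, $\int h^2\le a$, and $J_N=(1+td)/2$.

Let $Z$ be uniform on $\{1,\dots,D\}$, let $S=\theta_Z+\log X$, and let $U\mid X\sim\mathrm{Bernoulli}(\psi_t(X))$. Give the offsets $\theta_z$ independent uniform priors on $[0,A]$. Every choice of offsets yields an admissible law with profile $\psi_t$.

**Removing the offsets.** An audit sees at most $m+C$ task draws. They are distinct except with probability at most $(m+C)^2/D$. Given all ranks and labels, the first score on a task is uniform on $[\log X,A+\log X]$. This law is within total variation $|\log X|/A$ of the uniform law on $[0,A]$, and $\mathbb E|\log X|=1$.

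Up to total variation $(m+C)^2/D+(m+C)/A$, task names and first scores are therefore independent noise. The remaining scores are determined by the first scores and by ratios of ranks within a task. Estimates may be clipped to $[0,1]$, so the loss is bounded. Letting $D,A\to\infty$, it suffices to prove Bayes lower bounds for audits that observe only labels and within-task rank ratios.

**Disclosures.** We enlarge the transcript of such an audit. Ranks on new tasks are disclosed immediately. The rank $X_j$ of record $j$ is disclosed as soon as a batch contains a reference that beats it, or the audit requests the label of one of its references. Disclosing $X_j$ reveals every rank on that task.

Let $I(t)$ be the Fisher information of the enlarged transcript. Let $G$ and $\ell$ be the expected numbers of generations and purchased labels under $t$.

**Lemma B.1** (Information per unit cost). *For every audit, every $|t|\le\tau$, and every real $w\ge2$,*

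$$I(t)\le\frac{1+\tau}{(1-\tau)^3}\Big[\min\{\ell,aG\}+a\min\{w\ell,G\}+\min\Big\{am,\ \Big(a+\frac{4K^2w}{n^2}\Big)\frac G{\Lambda_r(w)}\Big\}\Big]. \tag{11}$$

*Proof. Step 1: information adds over labels.* Write $\sigma_i=2U_i-1$ for each observed label. A label at a disclosed rank contributes the likelihood factor $1+t\sigma_ih_i$, where $h_i=h(X_i)$.

Suppose record $j$ is undisclosed and leads a pool of size $v$. Given $X_j=x$, each of its $v-1$ observed ratios has density $x$ on $(0,1)$. Its factor is therefore proportional to $\int x^{v-1}(1+t\sigma_jh(x))\,dx$, and hence to $1+t\sigma_jh_j$ with $h_j=\int p_vh$.

The audit's choices contribute factors free of $t$. At every stage, the likelihood ratio against $t=0$ is thus $\prod_i(1+t\sigma_ih_i)$, with logarithmic derivative

$$\sum_i\frac{\sigma_ih_i}{1+t\sigma_ih_i}. \tag{12}$$

Reveal each batch one task at a time. Treat each label, and any disclosure just before it, as a separate step. There are boundedly many steps, and (12) is a bounded martingale under $t$ that starts at zero. Each step changes at most one summand, whose index is known before the step. The summands are therefore orthogonal martingales, and

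$$I(t)\le(1-\tau)^{-2}\,\mathbb E\sum_ih_i^2 . \tag{13}$$

*Step 2: purchased labels.* Their expected contribution to the sum is at most $\ell$, since $|h|\le1$. It is also at most $aG$, since each generated rank is uniform and independent of the decision to generate it.

*Step 3: each record follows a schedule.* Fix a record $j$. Given $X_j$, each reference is lower with probability $X_j$. Conditional on being lower, its rank ratio is uniform on $(0,1)$, whatever $X_j$ is. We may therefore draw in advance, independently of $X_j$, the ratio that each reference will have if it is lower.

Let $\mathcal G$ be generated by these ratios, $\sigma_j$, the audit's randomness, and all variables of all other tasks. Given $\mathcal G$, the density of $X_j$ is $1+t\sigma_jh\in[1-\tau,1+\tau]$.

Consider the run in which every reference of $j$ is lower. Follow it until the audit ends or requests the label of such a reference. Set $\epsilon=1$ in the second case and $\epsilon=0$ in the first. This run is determined by $\mathcal G$. It takes the record through pool sizes $1=v_0<\dots<v_k=V$, with $k\le r$.

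The actual run follows this schedule until the record is beaten. The record is unbeaten at size $v$ with conditional probability at least $(1-\tau)/v$. Let $G_j$ and $\ell_j$ be the conditional expected numbers of references and purchased labels on its task. By the AM–GM inequality,

$$G_j\ge(1-\tau)\sum_{i=1}^k\frac{v_i-v_{i-1}}{v_{i-1}}\ge(1-\tau)\Lambda_r(V). \tag{14}$$

If $\epsilon=1$, then also $\ell_j\ge(1-\tau)/V$ and $G_j\ge1$.

*Step 4: information from a schedule.* If $\epsilon=1$, disclosure is certain. If $\epsilon=0$, it occurs exactly when one of the first $V-1$ references is higher. Thus $\mathbb E[h_j^2\mid\mathcal G]\le(1+\tau)\iota$, where $\iota=\int h^2$ if $\epsilon=1$, and otherwise

$$\iota=\int h^2(1-x^{V-1})\,dx+V\Big(\int hx^{V-1}dx\Big)^2 . \tag{15}$$

In both cases $\iota\le a$, using Cauchy–Schwarz in (15).

For $\epsilon=0$ we also have $\iota\le4K^2(V-1)/n^2$. To see this, use $\bar g\le K/n$, $h^2\le g^2+\bar g^2$, and $1-x^{V-1}\le(V-1)(1-x)$. These bound the first term of (15) by $2K^2(V-1)/n^2$. The second term vanishes for $V=1$. For $V\ge2$ it is at most $V\bar g^2\le2K^2(V-1)/n^2$, because $\int hx^{V-1}$ is a difference of two numbers in $[0,\bar g]$.

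There are now three cases.

- If $V\ge w$, then $\iota\le a\Lambda_r(V)/\Lambda_r(w)$.
- If $V<w$ and $\epsilon=0$, concavity gives $V-1\le w\Lambda_r(V)/\Lambda_r(w)$. Hence $\iota\le(4K^2w/n^2)\Lambda_r(V)/\Lambda_r(w)$.
- If $V<w$ and $\epsilon=1$, then $\iota\le a\min\{w\ell_j,G_j\}/(1-\tau)$.

Take expectations and sum over $j$. By (14) and $\iota\le a$, the first two cases give the last term of (11). The third gives the middle term, and Step 2 gives the first. □

We use the van Trees inequality (Gill and Levit, 1995). Under the prior density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$, it bounds the Bayes squared error for $t$ below by $(\sup_tI(t)+\pi^2/\tau^2)^{-1}$. Its regularity conditions hold because our likelihood ratios are polynomials in $t$ of bounded degree, bounded above and away from zero. Consequently, if $I(t)\le I^*$ for all audits and all $|t|\le\tau$, then

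$$\mathcal R_N\ge\frac{d^2}{4(I^*+\pi^2/\tau^2)}. \tag{16}$$

## C PROOFS OF THE MINIMAX RATES

**Lower bounds in Theorems 4.1 and 6.1.** Fix $n\in\{2,\dots,N\}$ and take $g=x^n$, $K=1$, $w=n$. Then $a\le1/n$ and

$$d=\frac N{N+n}-\frac1{n+1}\ge\frac16 .$$

The budget gives $\min\{\ell,G/n\}\le C/(\lambda+n)$, so (11) yields $I(t)\le60\,\mathcal E(n)$. With $n=N$ and $\tau=1/2$, inequality (16) proves the lower bound in (4).

For (9), take $\tau=n^{-s}/2$ and multiply all utilities by $1\wedge L$. The $i$th derivative of $g$ lies in $[0,n^i]$. For $j=\lceil s\rceil-1$, it follows that

$$|g^{(j)}(x)-g^{(j)}(y)|\le n^j\min\{1,n|x-y|\}\le n^s|x-y|^{s-j}.$$

The scaled profiles therefore belong to the Hölder class. Scaling leaves $I(t)$ unchanged and multiplies the bound (16) by $(1\wedge L)^2$. The resulting bound is of order $n^{-2s}\wedge1/\mathcal E(n)$. Maximize over $n$. □

**Upper bound in Theorem 4.1.** Averaging the labels of $\lfloor C/(\lambda+N)\rfloor$ independent winners uses one batch. Its risk is at most the reciprocal of that number.

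For the archive, write $\Lambda=\Lambda_r(N)$. Set $q=\max\{2,\lceil N^{1/r}\rceil\}$ and $v_i=q^i\wedge N$. In batch $i$, enlarge the pool of each unbeaten record to size $v_i$. This takes $\lceil\log_qN\rceil\le r$ batches. The mean cost per record is

$$\sum_i\Big(\frac{v_i}{v_{i-1}}-1\Big)\le(q-1)\lceil\log_qN\rceil\le3\Lambda .$$

For $q=2$, the last step uses $\lceil\log_2N\rceil\le3\log N$. For $q\ge3$, it uses $q-1\le2(N^{1/r}-1)$.

Process $k=\lfloor m\wedge C/(6\Lambda)\rfloor$ records and average $NU_j\mathbf 1\{j\text{ is unbeaten at size }N\}$. Each term has mean $J_N$ and second moment at most $N$.

Each record costs at most $N$, so its cost has variance at most $3N\Lambda$. By Chebyshev's inequality, the total cost exceeds $C$ with probability at most $3kN\Lambda/(3k\Lambda)^2\le N/k$. Stop and return zero if a batch would exceed the budget. The risk is then at most $2N/k$.

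If $\mathcal E(N)\ge12$, the better of the two audits has risk $O(1/\mathcal E(N))$. Otherwise the trivial bound 1 suffices. □

**Proof of Corollary 4.2.** For sufficiency, estimate $J_H$ and $J_2$ in parallel, with half the budget each. Apply Theorem 4.1 and Markov's inequality, noting that $\mathcal E(2)\ge\mathcal E(H)$.

For necessity, take $g=1\wedge2x^H$ and $t=\pm1/2$. Since $\int p_Hg=3/4$ and $\int p_2g\le4/(H+2)$, the two values of $J_H-J_2$ have opposite signs and magnitude above $0.17$. Lemma B.1 with $n=w=H$, $K=2$ and $a\le2/H$ gives $I^*=O(\mathcal E(H))$.

The total variation between the two transcripts is at most $\frac12\int_{-1/2}^{1/2}\sqrt{I(t)}\,dt$. It must be at least $1/2$ for both errors to be at most $1/4$. Hence $\mathcal E(H)\gtrsim1$. □

**Proof of Proposition 4.3.** Put $n=N/b$. For the upper bound, treat the best of $b$ candidates as a single candidate of cost $b$. Apply the archive audit above at breadth $n$, with $m/b$ records and budget $C/b$.

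For the lower bound, repeat Appendix B with $\tau=1/2$ and the uncentered perturbation $h=\mathbf 1\{x\ge1-1/N\}$. Here $d\ge1-e^{-1}$. Call the highest candidate in each group its record. Its rank has density $p_b$ and is independent of the ratios within the group.

Call a group *close* if its second-highest rank is at least $1-1/N$ times its highest. Disclose the ranks of close groups before showing any labels. In a close group, a candidate with $h=1$ has a companion of rank at least $1-2/N$. Counting ordered pairs, the expected contribution of close groups to $\sum_ih_i^2$ is at most $(m/b)\cdot2b^2/N^2$.

In any other group, all labels except the record's are fair coins. The record has likelihood factor $1+t\sigma_jh_j$, as in Step 1, so (13) still holds. Include the group's ratios and labels in $\mathcal G$. The conditional density of the record's rank is then within a factor 2 of $p_b$. Its schedule starts at $v_0=b$, so (14) becomes $G_j\ge\frac12b\Lambda_r(V/b)$. Likewise $\mathbb E[h_j^2\mid\mathcal G]\le2\iota$, where

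$$\iota=\int p_bh\,(1-x^{V-b})\,dx+\frac bV\Big(\int p_Vh\Big)^2\le\frac{2bV}{N^2}\wedge\frac bN\le\frac2{n^2}+\frac{2\Lambda_r(V/b)}{n\Lambda_r(n)}.$$

The last step uses concavity for $V\le N$ and monotonicity for $V>N$. Summing gives $I(t)\lesssim mb/N^2+C/(N\Lambda_r(n))$. Now apply (16). □

**Upper bound in Theorem 6.1.** Let $k=\lceil s\rceil$. For a function $f$, write $J_v(f)=\int p_vf$. Taylor expansion at one gives $\psi=P+R$, with $\deg P<k$ and $|R(x)|\le L(1-x)^s$. Since $1-x\le-\log x$, we have $|J_v(R)|\le L\Gamma(1+s)v^{-s}$.

Put $Q(v)=\prod_{i=1}^{k-1}(v+i)$. Because $J_v(x^i)=v/(v+i)$, the function $Q(v)J_v(P)$ is a polynomial in $v$ of degree less than $k$. Lagrange interpolation gives

$$J_N(P)=\sum_{i=1}^kc_iJ_{in}(P),\qquad c_i=\frac{Q(in)}{Q(N)}\prod_{l\le k,\ l\ne i}\frac{N-ln}{(i-l)n}.$$

If $kn\le N$, then $|c_i|\le(2k)^{k-1}$. Hence $|J_N-\sum_ic_iJ_{in}|\lesssim_{s,L}n^{-s}$.

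For $n\ge2$, concavity gives $\Lambda_r(kn)\le2k\Lambda_r(n)$, and so $\mathcal E(kn)\ge\mathcal E(n)/(2k^2)$. Run the audits for $J_n,\dots,J_{kn}$ in parallel on the same archive, with budget $C/k$ each. The triangle inequality in $L^2$ gives

$$\mathcal R_N^{s,L}\lesssim_{s,L}n^{-2s}+1/\mathcal E(n). \tag{17}$$

If $kn>N$, auditing $J_N$ directly gives the same bound, since $\mathcal E$ is nonincreasing.

If $1/\mathcal E(N)\le N^{-2s}$, Theorem 4.1 already proves the claim. Otherwise let $n\ge2$ be the least integer with $1/\mathcal E(n)>n^{-2s}$. The right side of (9) is at least $n^{-2s}$. Use the trivial bound if $n=2$, and use (17) at $n-1$ if $n>2$. □

## D PROOF OF THE EXACT CONSTANTS

Write $d_T=1-e^{-T}/2$ and $M=m\wedge(C/\log N)$.

**Lower bounds in Theorem 5.1.** Fix $T\ge0$ and $\tau\in(0,1/2]$. Apply Lemma B.1 with

$$g=1\wedge e^Tx^N,\qquad n=N,\qquad K=e^T,\qquad w=N/\log N .$$

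Substituting $x=e^{-z/N}$ gives $Na\to T+\frac12$ and $d\to d_T$. Also $aw\to0$, $w/N^2=o(a)$, and $\log w\sim\log N$. Uniformly over audits, the bracket in (11) is therefore at most

$$(1+o(1))\Big[\ell+\frac{T+1/2}N\min\Big\{m,\frac G{\log N}\Big\}\Big]. \tag{18}$$

In (a), take $T=0$ and note that $\ell=0$. Then (18) is at most $(1+o(1))M/(2N)$. If ranks are supplied, (13) directly gives $I(t)\le(1-\tau)^{-2}am$, with $am\sim m/(2N)$.

In (b), write $G=\beta C$, so that $\ell\le(1-\beta)C/\lambda$. Then (18) is at most

$$\frac C\lambda\Big[1-\beta+\kappa(T+\tfrac12)(\mu\wedge\beta)+o(1)\Big]\le\frac C\lambda\Big[1+\mu\big(\kappa(T+\tfrac12)-1\big)_++o(1)\Big].$$

All these bounds diverge, so $\pi^2/\tau^2$ is negligible in (16). Let $N\to\infty$ and then $\tau\to0$. In (b), take the supremum over $T$. This proves the lower bounds. □

**Upper bounds in Theorem 5.1.** With supplied ranks, use $\frac12+\frac1m\sum_jp_N(X_j)(U_j-\frac12)$. It is unbiased, with variance at most $N^2/(4m(2N-1))\sim N/(8m)$. In (b) with $\kappa=0$, we have $\Phi=1$, and labeling new winners suffices. The remaining cases use the following construction.

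*A rank estimate.* Fix $T\ge0$, and put $k=\lfloor(\log N)^{1/3}\rfloor$ and $v=\lceil N/k\rceil$. To *grade* a candidate, generate $kN$ further candidates on its task, count the number $B$ that beat it, and set $\eta=1\wedge e^{B/k-T}$. Let $\bar\eta(x)=\mathbb E[\eta\mid X=x]$.

At $x=e^{-z/N}$ with $z$ fixed, $B/k$ has mean tending to $z$ and variance at most $z/k$. Hence $\eta\to1\wedge e^{z-T}$ in probability.

*Weights for records.* Generate references one at a time until the record is beaten or its pool has size $v$. If it is beaten, set $W=0$. Otherwise generate $kN$ more references. Let $\widehat u$ be the fraction of their $(N-v)$-element subsets that lie entirely below the record. Then grade the record and set $W=N\widehat u\eta$.

The mean cost is at most $1+\log N+2k^2=(1+o(1))\log N$, and

$$\mathbb E[W\mid X=x]=Nx^{v-1}x^{N-v}\bar\eta(x)=p_N(x)\bar\eta(x).$$

Given $X$, the variance of $\widehat u$ is at most $1/k$. Indeed, $\widehat u$ is the average, over orderings of the references, of a mean of $k$ indicators on disjoint blocks. Thus $\widehat u\to e^{-z}$ in probability at $x=e^{-z/N}$, and

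$$\frac{\mathbb EW^2}N=\int_0^\infty e^{-zv/N}\,\mathbb E[\widehat u^2\mid z]\,\mathbb E[\eta^2\mid z]\,dz\;\longrightarrow\;e^{-2T}\big(T+\tfrac12\big). \tag{19}$$

Dominated convergence applies because $\widehat u^2\le\widehat u$ bounds the integrand by $e^{-z}$.

*New labels.* On a new task, generate $N$ candidates and grade their winner. Buy its label with probability $1-\eta$, and let $A$ indicate a purchase. Then

$$\mathbb EA=\int p_N(1-\bar\eta)\;\longrightarrow\;u_T:=1-(1+T)e^{-T}. \tag{20}$$

In (b) with $\kappa>0$, the mean cost of this step is $(u_T+o(1))\lambda$.

*The estimator.* From $n_1$ records and $n_2$ new tasks, form

$$\widehat J=\frac12+\frac1{n_1}\sum_jW_j\big(U_j-\tfrac12\big)+\frac1{n_2}\sum_iA_i\big(U_i'-\tfrac12\big),$$

where $U'_i$ is the utility of the $i$th new winner. The weights $p_N\bar\eta$ and $p_N(1-\bar\eta)$ sum to $p_N$, so $\widehat J$ is unbiased. Under every law,

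$$\operatorname{Var}\widehat J\le\frac14\Big(\frac{\mathbb EW^2}{n_1}+\frac{\mathbb EA}{n_2}\Big). \tag{21}$$

*Allocation.* Fix $\delta\in(0,1)$. In (a), take $T=0$, so that $\eta=1$ and the last sum can be omitted. With $n_1=\lfloor(1-\delta)M\rfloor$, the variance is at most $(1+o(1))N/(8(1-\delta)M)$.

In (b), define

$$\gamma=\frac1{u_T+e^{-T}/\kappa},\qquad\alpha=\frac{\gamma e^{-T}}\kappa=\frac1{1+\kappa(e^T-1-T)}.$$

Then $\alpha+\gamma u_T=1$, and $\alpha$ decreases continuously from 1 to 0 as $T$ increases. Choose the least $T\ge0$ for which $\kappa(T+\frac12)\ge1$ and $\alpha\le\mu$. At least one of these is an equality. For $T>0$ this follows from minimality, and for $T=0$ we must have $\alpha=\mu=1$.

Take $n_1=\lfloor(1-\delta)\alpha C/\log N\rfloor$ and $n_2=\lfloor(1-\delta)\gamma C/\lambda\rfloor$. For large $N$ we have $n_1\le m$. By (19)–(21), the variance is at most

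$$\frac{1+o(1)}{1-\delta}\cdot\frac{\lambda}{4C}\cdot\frac{e^{-T}(T+\frac12)+u_T}{\gamma}=\frac{1+o(1)}{1-\delta}\cdot\frac\lambda{4C}\cdot\frac{d_T}\gamma .$$

The choice of $T$ gives

$$\gamma d_T=1+\alpha\big(\kappa(T+\tfrac12)-1\big)=1+\mu\big(\kappa(T+\tfrac12)-1\big)_+ .$$

Hence $d_T/\gamma=d_T^2/(\gamma d_T)\le\Phi(\kappa,\mu)$.

*The budget.* In both cases the mean total cost is at most $(1-\delta+o(1))C$. The total is a sum of independent nonnegative terms, each $O(N\log N)$. By a Chernoff bound, it exceeds $C$ with probability at most $\exp\{-c\delta^2C/(N\log N)\}$, for some $c>0$ independent of $N$. This is $o(N/M)$ in (a) and $o(\lambda/C)$ in (b). Returning zero whenever the budget would be exceeded therefore leaves the leading constant unchanged. Let $\delta\to0$. □

**Derivation of (8).** For $\mu=1$, the ratio in (5) increases while $\kappa(T+\frac12)\le1$. Beyond that point its logarithmic derivative is $(e^T-\frac12)^{-1}-(T+\frac12)^{-1}\le0$. For $\kappa>0$, the supremum is therefore attained at $T=(1/\kappa-\frac12)_+$. □
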